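# Storage Can Force Ω(N)-Bit Messages in Distributed Online Equilibrium Tracking for Prosumer Energy Trading Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a peer-to-peer energy market, distant prosumers enter a prosumer's problem only through their total purchase from the main grid. This suggests that the generalized Nash equilibrium (GNE) can be tracked with short messages. This paper shows that lossy batteries can make that impossible. The benchmark is the sequence of one-period variational GNEs, each computed from the state of charge left by the earlier ones. Take any round-trip efficiency in $(1/2,1)$, a line of $N$ prosumers with $N$ large, and a horizon $N\le T\le 2^{cN/\log^3N}$, where $c>0$ depends on the efficiency. We construct a market with sampling interval $1/T$ in which each load has two possible values per period and the equilibrium path has length at most one. Every algorithm with messages of at most $cN$ bits has worst-case expected total positive regret plus cumulative constraint violation $\Omega(T)$. With $N$-bit messages, the same quantity is at most a polynomial in $N$. Without storage, one-bit messages achieve such a bound. The lower bound extends to trees with a long trunk and to fixed sampling intervals, where it becomes $\Omega(\sqrt{PT})$ for a path-length budget $1\le P\le T$.

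## I. Introduction

A peer-to-peer (P2P) energy market with changing loads has to be cleared repeatedly, often with only one exchange of messages between neighbors per period. Xie, Wang, Pang, Yang and Guan [1] model such a market, with generators, batteries and a shared grid connection, as a generalized Nash game related to that of [2]. For a primal-dual algorithm with learning rate $\rho(t)$, they state the regret bound
$$O\Big(\sqrt{T\big((1+\Phi_T)/\rho^2(T)+\textstyle\sum_t\sqrt{\rho(t)}\big)}\Big),$$
where $\Phi_T$ is the path length of the equilibrium sequence. Each of their messages contains an estimate of all $N$ prosumers' decisions. It is natural to ask whether the regret and the message length can be reduced together.

Earlier work gives reason to expect so. The online algorithms for general games in [3], [4] also exchange full estimates, but in aggregative games one can estimate the aggregate instead [5]. In [6], this idea yields linear convergence and tracking guarantees for time-varying GNEs, illustrated on a P2P market without storage. In [7], static equilibria are found at bit rates logarithmic in the problem size. Lower bounds are known for static games over noisy channels [8] and for online learning with limited or compressed communication [9], [10]. Those bounds do not concern an equilibrium that carries a state from one period to the next. To our knowledge, it was not known that such a state can raise the required message length from one bit to order $N$.

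The contributions are as follows.

- We show that the equilibrium sequence of the market in [1] can execute Boolean programs with table lookups. The batteries serve as memory, and their losses provide the signal gain.
- On trees with a sufficiently long trunk, we prove that messages of $cN$ bits force regret plus violation $\Omega(\sqrt{EPT})$. Here $P\ge1$ bounds the path length, $E\ge1$ bounds the battery capacity in periods of unit power, and $EP\le T$. The bound covers all randomized algorithms.
- We show that the order $N$ is exact for two-valued loads. Messages of $N$ bits give $\mathrm{poly}(N)(1+\Phi_T)$, and so do one-bit messages when there is no storage.

The proof uses several known tools. Pointer chasing is the standard problem for separating numbers of communication rounds [11], and it was used for network lower bounds in [12]. We also use coset coding [14] and two-rail logic [15]. The lifting theorem of [13] is the only substantial result quoted without proof. We do not use the regret bound of [1].

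Section II formulates the problem. Section III states the bounds, Section IV describes the hard market, and Section V concludes. The lower bound is proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $[y]_+=\max\{y,0\}$, and logarithms have base two. In Section IV and the Appendix, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the efficiency $\eta$.

## II. Problem Formulation

### A. Network model

The $N$ prosumers trade and communicate along the edges of a connected graph $\mathcal G=(\mathcal N,\mathcal E)$. The neighbors of $i$ form the set $\mathcal N_i$.

A *trunk of length* $D\ge2$ in a tree is a path $i_0,\dots,i_D$ whose inner nodes have degree two, such that deleting these inner nodes leaves two subtrees with at least $N/4$ nodes each. We call the subtrees the two *sides*. For large $N$, a line has a trunk of length at least $N/3$.

### B. Prosumer model

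We use the model of [1]. The decision $x_i=\mathrm{col}(p_i^g,p_i^c,p_i^d,p_i^{mg},\{p_{i,j}^{tr}\}_{j\in\mathcal N_i})$ lists generation, charging, discharging, the purchase from the main grid, and purchases from neighbors. The power limits are
$$p_i^g\in[p_i^{g,min},p_i^{g,max}],\quad p_i^c\in[0,p_i^{c,max}],\quad p_i^d\in[0,p_i^{d,max}],\quad p_{i,j}^{tr}\in[p_{i,j}^{tr,min},p_{i,j}^{tr,max}],\tag{1}$$
where the trading intervals contain zero. A prosumer without a battery has $p_i^{c,max}=p_i^{d,max}=0$.

In [1], the state of charge $s_i$ changes by $(\Delta t/e_i^{cap})(\eta_i^cp_i^c-p_i^d/\eta_i^d)$ per period. We work with the *content* $z_i=\eta_i^de_i^{cap}(s_i-s_i^{min})/\Delta t$, for which the storage constraints read
$$z_i(t+1)=z_i(t)+\eta_ip_i^c(t)-p_i^d(t)\in[0,Z_i].\tag{2}$$
Here $\eta_i=\eta_i^c\eta_i^d$ is the round-trip efficiency. The capacity $Z_i$ is the deliverable energy divided by $\Delta t$. We call $Z_i-z_i$ the *deficit*.

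With load $p_i^l(t)$ and $\sigma=\sum_ip_i^{mg}$, the remaining constraints are
$$G_ix_i:=p_i^g-p_i^c+p_i^d+p_i^{mg}+\sum_{j\in\mathcal N_i}p_{i,j}^{tr}=p_i^l(t),\tag{3}$$
$$p_{i,j}^{tr}+p_{j,i}^{tr}=0,\qquad p^{mg,min}\le\sigma\le p^{mg,max}.\tag{4}$$

### C. Energy trading game

The cost of prosumer $i$ is
$$J_{i,t}=a_i^g(p_i^g)^2+b_i^gp_i^g+a_i^c(p_i^c)^2+a_i^d(p_i^d)^2+\sum_{j\in\mathcal N_i}\big[a^{tr}(p_{i,j}^{tr})^2+d_{i,j}^{tr}p_{i,j}^{tr}\big]+c_t^{mg}p_i^{mg}\sigma,$$
with positive quadratic coefficients. Add these costs and replace the grid terms by $\frac12c_t^{mg}\big(\sigma^2+\sum_i(p_i^{mg})^2\big)$. The result is a strongly convex potential whose gradient is the pseudo-gradient of the game. Hence, when (1)–(4) are feasible, the variational GNE (v-GNE) is the unique minimizer of the potential under these constraints.

Let $x^*(t)$ be the v-GNE of period $t$ at the contents produced by $x^*(1),\dots,x^*(t-1)$. With this convention, the benchmark and its path length
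$$\Phi_T=\sum_{t<T}\|x^*(t+1)-x^*(t)\|$$
do not depend on the algorithm.

### D. Online algorithms and their loss

All data except the loads are public, including the initial contents. Each load $p_i^l(t)$ belongs to a public list of $2^w$ values, $w\ge1$, which may depend on $i$ and $t$.

In period $t$, prosumer $i$ chooses $x_i(t)$ satisfying (1), learns its load, and sends $B$ bits to each neighbor. These arrive before period $t+1$. Prosumers have no other source of information. Computation, memory and shared randomness are unlimited. We call this a *$B$-bit algorithm*.

The regret in [1] is
$$R_i(T)=\sum_{t=1}^T\big[J_{i,t}(x_i(t),x_{-i}^*(t))-J_{i,t}(x^*(t))\big].$$
Leaving loads unserved can make it negative. As in [4], we therefore also count cumulative violations:
$$V(T)=\sum_i\Big|\sum_t\big(G_ix_i(t)-p_i^l(t)\big)\Big|+\sum_{\{i,j\}\in\mathcal E}\Big|\sum_t\big(p_{i,j}^{tr}(t)+p_{j,i}^{tr}(t)\big)\Big|+\mathrm{dist}\Big(\sum_t\sigma(t),[Tp^{mg,min},Tp^{mg,max}]\Big).$$
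The *loss* of an algorithm is $\mathcal L_T=\sum_i[R_i(T)]_++V(T)$. Errors in different periods may cancel in $\mathcal L_T$, which makes a lower bound on it stronger.

## III. Message Length and Regret

### A. Algorithm design

The upper bounds are elementary. The prosumers share their loads and replay the equilibrium with a delay.

**Theorem 1.** *Suppose that every period is feasible and that all cost coefficients, power limits and loads have absolute value at most $U\ge1$. There is a fixed polynomial $\kappa=\kappa(N,U)$ such that:*

1. *A deterministic $Nw$-bit algorithm has $\mathcal L_T\le\kappa(1+\Phi_T)$.*
2. *If there are no batteries, a deterministic one-bit algorithm has $\mathcal L_T\le\kappa w(1+\Phi_T)$.*

*Proof.* For 1), forward the list index of every load away from its source along a spanning tree. Each directed edge carries at most $N$ indices per period, in a known order. By period $t+N$, every prosumer can compute $x^*(t)$, and it then plays its component.

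For 2), divide time into blocks of $N^2w$ periods. During each block, distribute the loads of its first period, using $Nw$ periods per hop. Without batteries, these loads determine the equilibrium of that period. Play it throughout the next block.

Until an equilibrium is available, play minimum generation and set the other entries to zero. In both cases the lag is at most $\ell$, where $\ell=N$ or $\ell=2N^2w$ respectively. By (1) and (3), all entries of $x(t)$ and $x^*(t)$ have absolute value at most $(N+3)U$. Hence
$$\sum_t\|x(t)-x^*(t)\|\le\ell\,\big(\Phi_T+\mathrm{poly}(N,U)\big).$$
On this range, the costs and constraint residuals have Lipschitz constants polynomial in $N$ and $U$. ∎

### B. Regret lower bound

**Theorem 2.** *For every $\eta\in(1/2,1)$ there are constants $c,C>0$ with the following property. Let $\mathcal G$ be a tree on $N\ge C$ nodes with a trunk of length $D$, and suppose that*
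$$T\ge N,\qquad D\ge C\log^3N\,\log T,\qquad E,P\ge1,\qquad EP\le T.\tag{5}$$
*Then there are a market on $\mathcal G$ and a family of load sequences such that:*

1. *The cost coefficients are those in (6) below. All power limits have absolute value at most one. Every battery has round-trip efficiency $\eta$ and capacity $Z_i\le E$.*
2. *The loads have $w=1$ and absolute value at most $N+3$. For every sequence in the family, all periods are feasible and $\Phi_T\le P$.*
3. *Every $B$-bit algorithm with $B\le cN$ satisfies*
$$\mathbb E\,\mathcal L_T\ge c\sqrt{EPT}$$
*on some sequence in the family, even if each prosumer knows its own future loads.*

*Assertion 3) also holds with $\sum_t\|x(t)-x^*(t)\|$ in place of $\mathcal L_T$.*

**Remark 1.** If a day of unit length is divided into $T$ periods, then batteries holding at most one unit of energy correspond to $E=T$. Taking $P=1$ gives loss $\Omega(T)$ with $cN$ bits, whereas $N$ bits give loss $\mathrm{poly}(N)$. On a line, (5) allows horizons up to $2^{\Omega(N/\log^3N)}$, so the ratio of the two losses can be nearly exponential in $N$.

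For a fixed sampling interval, take $E=1$. The bound in [1] contains the factor $\sqrt{T(1+\Phi_T)}$. Under (5), no $cN$-bit algorithm has a worst-case loss of smaller order. In particular, exchanging a fixed number of aggregate or price estimates, each with $o(N)$ bits, cannot remove this factor.

**Remark 2.** The hard market is a worst-case example and depends on $T$. Most of its batteries have power limits that are polynomially small in $T$. Some batteries charge and discharge simultaneously, which the model of [1] permits. The theorem does not cover a benchmark recomputed from the algorithm's own state of charge, or prosumers who can measure $\sigma$ directly.

## IV. Case Study: A Market That Computes

This section defines the market of Theorem 2. The import limit in (4) couples all batteries within one period, while a message needs $D$ periods to cross the trunk. The equilibrium can therefore carry out a conversation between the two sides that the prosumers cannot keep up with.

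### A. Base point

Set
$$c_t^{mg}=1,\quad a_i^g=a_i^c=a_i^d=\tfrac12,\quad b_i^g=6,\quad a^{tr}=\tfrac14,\quad d_{i,j}^{tr}=1,\tag{6}$$
with limits $p_i^g\in[0,1]$, $p_{i,j}^{tr}\in[-1,1]$ and $\sigma\in[-1,1]$.

An independent set $\mathcal A$ of at most $N/4$ prosumers, chosen below, is called *active*. One of them, prosumer 4, has no battery and is used for balancing. Every other active prosumer has a battery. The remaining prosumers are *passive* and have none.

The base point $\bar x$ uses neither generation nor storage. Active prosumers have $\bar p_i^{mg}=-2$. Passive prosumers have
$$\bar p_i^{mg}=h:=\frac{1+2|\mathcal A|}{N-|\mathcal A|}\in(0,3],$$
so that $\sigma=1$. Each passive prosumer buys one unit from each active neighbor, and there are no other trades.

The loads of a period are specified by an *offset* $\theta_i$ for each battery and a *total* $Q$. Put $\theta_4=-Q-\sum_{\text{batteries}}\theta_i$, put $\theta_i=0$ for passive $i$, and let
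$$p_i^l=G_i\bar x_i+\theta_i.\tag{7}$$

### B. Batteries

Fix a small constant $\delta_0>0$ depending on $\eta$, and then a small constant $\delta>0$ depending on $\eta$ and $\delta_0$. The constants $C$ and $c$ are chosen afterwards. Define
$$g=\frac1{2-3\eta+2\eta^2},\qquad a=\delta\sqrt{EP/T},\qquad L=\big\lceil\delta_0\sqrt{ET/P}\,\big\rceil,\qquad Z=\eta aL.$$
Since $1-1/g=(2\eta-1)(1-\eta)$, we have $g>1$. Also $a\le\delta$, $L\le2\delta_0T$ and $Z\le2\delta E$.

Let $j_*$ be the least even integer with $g^{j_*}\ge T^7$, and put $\epsilon=Zg^{-j_*}\le aT^{-6}$. Let $m$ and $n=2^d$ be the powers of two with
$$N/64<m\le N/32,\qquad m\log^2m\le n<2m\log^2m.$$

There are three kinds of batteries.

- *Large batteries*, at prosumers 1 and 2, have capacity $Z$ and both power limits equal to $a/(1-\eta)$.
- A *tank of size $k$* has $p^{d,max}=k\epsilon$, $p^{c,max}=k\epsilon/\eta$ and capacity $2k\epsilon$. Each side has $m$ pairs of tanks of size one, called *cells*, and one cell in each pair is *marked*. There are also $O(d)$ further tanks of size one, one tank of each size $1,2,4,\dots,2^d$, and four tanks of size $4n$.
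- The *hub*, at prosumer 3, has capacity and discharge limit $H\epsilon$, and charge limit $2H\epsilon/\eta$. Here $H=W/(1-\eta)$, and $W=O(n)$ is the total size of all tanks.

The tanks and the hub are the *small* batteries. Initially the large batteries and the hub are full, one of the further tanks of size one contains $\epsilon$, and all other tanks are empty.

Call the two sides Alice's and Bob's. All active prosumers except Bob's cells are placed on Alice's side. Each side is a tree and so has an independent set of size at least $N/8$. This is enough for $2m+O(d)$ active prosumers when $N$ is large.

### C. The hidden bit

Fix a matrix $M\in\mathbb F_2^{d\times4d}$ in which every nontrivial combination of rows has weight greater than $d/2$. Such a matrix exists: by Hoeffding's inequality, a random matrix fails with probability at most $2^de^{-9d/8}<1$.

For integers $K$ and $b$ chosen in (11), let
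$$I=\{1,\dots,K\}\times\{0,1\}^d\times\{1,\dots,4d\}.$$
The load sequences are indexed by pairs $X,Y\in(\{0,1\}^b)^I$. Define
$$\zeta_{j,v,k}=\langle X_{j,v,k},Y_{j,v,k}\rangle\bmod2,\qquad F_j(v)=M\,\mathrm{col}(\zeta_{j,v,1},\dots,\zeta_{j,v,4d}).$$
Starting at $v_0=0$, let $v_j=F_j(v_{j-1})$, and let $f=f(X,Y)$ be the first bit of $v_K$.

Only the loads of Alice's cells will depend on $X$, and only those of Bob's cells on $Y$. The small batteries first compute $f$ with negligible movement. The large batteries then amplify it slowly, until the total purchase of prosumer 1 depends on $f$ by $\Omega(aT)$. An algorithm with small loss must therefore learn $f$.

## V. Conclusion

For two-valued loads on trees with a long trunk, and for horizons that are large compared with a polynomial in $N$ and satisfy (5), a loss of $\mathrm{poly}(N)(1+\Phi_T)$ requires $\Theta(N)$ bits per message in the worst case with lossy storage. Without storage, one bit is enough. Messages whose length grows linearly with the population, as in [1], thus cannot in general be avoided by using the aggregative form of the costs. The construction does not settle the cases of lossless batteries, identical prosumers, or horizons beyond (5).

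## Appendix: Proof of Theorem 2

We first reduce the equilibrium of one period to a condition on the batteries. The *draw* of a battery is $u=p^c-p^d$.

**Lemma 1.** *Consider a battery with content $z$, capacity $Z_i$ and power limits at most $\hat p$. Its feasible draws form an interval $[\underline u,\overline u]$ with $\underline u=-\min\{z,p^{d,max}\}$. The cheapest way to draw $u$ leaves content $\min\{z+\eta u,\ z+u,\ Z_i\}$. The corresponding value*
$$\psi_i(u)=\tfrac12\big((p^c)^2+(p^d)^2+u^2\big)$$
*is convex, is at least $u^2$, and has Lipschitz constant $3\hat p/(1-\eta)$.*

*Proof.* The feasible pairs $(p^c,p^d)$ form a compact convex set. We have $u\ge-p^{d,max}$ and $u\ge\eta p^c-p^d\ge-z$, and pure discharging attains the larger of these bounds.

For fixed $u$, the new content is $z+\eta u-(1-\eta)p^d$, and the cost increases with $p^d$. The cheapest choice is therefore the least $p^d$ allowed:
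$$p^d=\max\Big\{0,\,-u,\,\frac{z+\eta u-Z_i}{1-\eta}\Big\}.$$
This gives the new content. Both $p^d$ and $p^c=u+p^d$ have slopes of absolute value at most $1/(1-\eta)$, which gives the Lipschitz constant. Partial minimization preserves convexity, and $(p^c)^2+(p^d)^2\ge u^2$. ∎

For a full large battery, this formula gives $\overline u=a$ and
$$\psi_i(u)=\tfrac12\omega u^2\quad(0\le u\le a),\qquad \omega:=1+\frac{1+\eta^2}{(1-\eta)^2},\qquad \frac{\omega-2}{\omega+2}=g\eta.\tag{8}$$

**Lemma 2.** *Suppose that the draws $u_i$ and a number $\pi$ satisfy*
$$\sum_iu_i=Q,\qquad u_i\in\arg\min_{u\in[\underline u_i,\overline u_i]}\big\{\psi_i(u)+(\theta_i+\pi)u\big\}\ \text{ for every battery }i.\tag{9}$$
*Put $u_4=0$, and suppose that $|\pi|\le1$ and $|\theta_i+u_i|\le1$ for $i\in\mathcal A$. Then the v-GNE is obtained from $\bar x$ by realizing the draws as in Lemma 1 and adding $\theta_i+u_i$ to $p_i^{mg}$ for $i\in\mathcal A$.*

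*Proof.* By (7), this point is feasible and has $\sigma=1$. We check the optimality conditions for the potential.

Give the import limit the multiplier $1+\pi\ge0$. Stationarity in $p_i^{mg}$ fixes the multiplier of (3) as $\mu_i=p_i^{mg}+2+\pi$. Thus $\mu_i=\theta_i+u_i+\pi$ for active $i$, and $\mu_i=h+2+\pi$ for passive $i$. All these multipliers are at most 6, so zero generation is optimal.

A reciprocal trade of $q$ units from $i$ to $j$ adds $q^2/2$ to the potential. Its optimal value is therefore $\mu_j-\mu_i$ clipped to $[-1,1]$. This equals 1 from an active to a passive prosumer, and 0 between passive prosumers.

Finally, battery $i$ must minimize $\frac12(p^c)^2+\frac12(p^d)^2+\mu_iu$. At $u_i$, this convex problem has the same first-order condition as (9). ∎

Every offset, draw, total and value of $\pi$ below is $O(a)$. The two size conditions of Lemma 2 hence hold for small $\delta$, and it suffices to verify (9).

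In the next two lemmas, contents and draws of small batteries are measured in units of $\epsilon$. A state is *regular* if the hub and the large batteries are full and each tank holds at most its size.

**Lemma 3.** *Each of the following instructions can be executed in two periods, from a regular state to a regular state. The loads do not depend on the contents, and tanks not named keep their contents.*

- $\mathrm{pour}(i_1,\dots,i_r)$ *redistributes the total content of the listed tanks, filling them up to their sizes in the listed order.*
- $\mathrm{gain}(i,j)$ *empties tank $i$ and adds $z_i/\eta$ to tank $j$, provided that the result does not exceed the size of $j$.*
- $\mathrm{erase}(S)$ *empties the tanks in $S$.*

*Exchanging two consecutive tanks in a pour exchanges their offsets in the second period and changes no other load.*

*Proof.* We first implement a priority order. By Lemma 1, $\Gamma=6H\epsilon/(\eta(1-\eta))$ is a Lipschitz constant for every small battery, in the original units. Rank the small batteries, and give the one of rank $r$ the offset $2\Gamma r$. Give the large batteries the offset $-3a/(1-\eta)^2$, and write $Q=2a+\epsilon Q'$.

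Consider feasible small draws with sum $Q'$ such that, for some rank $r_0$, all earlier batteries draw $\overline u$ and all later ones draw $\underline u$. Let $\gamma\in[-\Gamma,\Gamma]$ be a subgradient of $\psi$ for the battery of rank $r_0$ at its draw, and set $\pi=-2\Gamma r_0-\gamma<0$. Then $\theta_i+\pi\le-\Gamma$ for earlier ranks and $\theta_i+\pi\ge\Gamma$ for later ranks. Each large battery optimally draws $a$ and stays full. So (9) holds.

Now let $S$ be the set of tanks to be emptied: the listed tanks for pour, $\{i\}$ for gain, and the given set for erase. Call all other tanks *held*. Write $k_i$ for the size of tank $i$, $k$ for the total size of the held tanks, and $y\le W$ for the total content of $S$.

In the first period, use the order: held tanks, hub, $S$. Within each group use a fixed order. In the second period, use the order: hub, targets, all others. The totals and targets are as follows.

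| Instruction | First $Q'$ | Second $Q'$ | Targets |
|---|---|---|---|
| pour | $k/\eta-W$ | $2W/\eta-k$ | $i_1,\dots,i_r$ |
| gain | $k/\eta-W$ | $2W/\eta-k$ | $j$ |
| erase | $k/\eta$ | $W/\eta-k$ | none |

By (2), a hub with deficit $y_0$ has $\overline u=(y_0+W)/\eta$. This draw is attained with $p^d=H$ and leaves the hub full.

In the first period, each held tank draws $k_i/\eta$ and gains $k_i$, and the tanks in $S$ become empty. In the second period, each held tank that is not a target draws $-k_i$ and returns to its former content.

For erase, the hub draws $y$ and then $W/\eta$, and it stays full.

For pour and gain, the hub first draws $y-W\le0$. It then draws $(2W-y)/\eta$ and is full again. For pour, this leaves $y/\eta$ to the empty targets. Each takes up to $k_i/\eta$ in turn and stores the fraction $\eta$ of its draw. For gain, tank $j$ draws $y/\eta-k_j\le0$ and ends with $z_j+y/\eta$.

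In every period the draws have the priority form described above. Exchanging two targets preserves $\sum_i\theta_i$ over the batteries, so it does not change $\theta_4$. ∎

Since $\Gamma=O(N^2\epsilon)$, the offsets of the small batteries have sum $O(N^4\epsilon)$. Consequently,
$$\text{during any program, }x^*(t)\text{ stays within }O(N^4\epsilon)=O(aT^{-2})\text{ of one fixed point.}\tag{10}$$

**Lemma 4.** *There is a constant $C_1\ge1$ and a program of fixed length, at most $C_1Kdbn/m$ periods, that ends with $1-f$ in a fixed tank of size one and all other tanks empty. Only the loads of Alice's cells depend on $X$, and only those of Bob's cells depend on $Y$. Each load takes at most two values in each period.*

*Proof.* *Copying.* Suppose that tank $i$ has size one and holds a bit $\beta$, and that tank $j$ is empty and has size $k\le n$. Apply gain repeatedly, first from $i$ and then back and forth between two tanks of size $4n$. Stop after the least number $s$ of steps with $\eta^{-s}\ge k+1$. The content $\beta\eta^{-s}\le2(k+1)\le4n$ then lies in one of these tanks, say $i'$. Apply $\mathrm{pour}(i,j,i')$ and erase $i'$. Now $i$ holds $\beta$ and $j$ holds $k\beta$. This takes $O(1+\log k)$ instructions.

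*Gates.* Store each bit together with its complement. Negation is then a renaming. If two tanks $i,j$ of size one hold bits, then $\mathrm{pour}(i,j)$ leaves their OR in $i$ and their AND in $j$. With copying, erasing and De Morgan's laws, each Boolean gate takes $O(1)$ instructions. The initial state supplies the constant 1.

*Lookups.* Suppose that one side knows a table $\chi:\{0,\dots,n-1\}\to\{0,1\}$, and that the bits of an address $v$ are stored in tanks. Copy these bits, their complements and the constant 1 into the appropriate tanks of size $2^k$, one at a time. Pour the results into the two remaining tanks $A,A'$ of size $4n$, so that $A$ holds $2v+1$ and $A'$ holds $n-1-v$. This takes $O(d^2)$ instructions.

Process the table in order, in $n/m$ batches. In each batch, assign its $m$ entries to that side's $m$ pairs of cells, and execute three instructions:

1. Pour along the list consisting of the $m$ pairs, in order, followed by $A$. In the pair for entry $v'$, list the marked cell first exactly when $\chi(v')=1$.
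2. Pour along the list consisting of $A'$ followed by the marked cells.
3. Erase the unmarked cells.

The pair for entry $v'$ receives two units if $v'<v$, one unit if $v'=v$, and nothing otherwise. The marked cells therefore receive $v+\chi(v)$ in total, and $A'$ ends with $n-1+\chi(v)$.

Pour along the tanks of sizes $1,2,\dots,2^{d-1}$, followed by an empty tank of size one and then $A'$. That tank of size one receives $\chi(v)$. Erase the work tanks, and repeat with the table $1-\chi$ to obtain the complement. A lookup takes $O(d^2+n/m)=O(n/m)$ instructions.

*The program.* Computing $v_j$ from $v_{j-1}$ takes $8db$ lookups and $O(db+d^2)$ gates, with $O(d)$ stored bits. After $K$ such steps, erase everything except the complement of $f$. The inputs affect only the order within pairs of cells. The claims about loads follow from the last assertion of Lemma 3. ∎

With the absolute constant $C_0\ge1$ of the lifting theorem stated below, choose
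$$b=\lceil C_0\log(NT)\rceil,\qquad K=\Big\lfloor\frac{Tm}{4C_1dbn}\Big\rfloor.\tag{11}$$
The program then lasts at most $T/4$ periods. We have $dbn/m=O(\log^3N\log T)$ and $D\le T$. For large $C$, condition (5) therefore gives
$$K\ge140\,T/D,\qquad \frac{Tm}{2C_1}\le b|I|\le TN.\tag{12}$$

We now return to the original units. The next lemma moves the hidden bit between the large batteries under constant loads.

**Lemma 5.** *Let $\{i,j\}=\{1,2\}$. Suppose that the small batteries are empty, battery $j$ is full, and battery $i$ has deficit $fy$, where $0<y\le Z$. Let $0<y'\le\min\{gy,Z\}$, and let $\ell$ be a positive integer with $\alpha:=y/(\eta\ell)\le a$.*

*There are constant loads, independent of $f$, under which after $\ell$ periods battery $i$ is full, battery $j$ has deficit $fy'$, and the small batteries are empty. During this transfer, $x^*(t)$ is constant and within $O(\alpha)$ of $\bar x$. Changing $f$ from 0 to 1 raises the total draw of $i$, and lowers that of $j$, by*
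$$\tau\,(y/\eta+y'),\qquad \tau:=\tfrac12-\tfrac1\omega>0.\tag{13}$$

*Proof.* Put $\alpha'=y'/\ell\le g\eta\alpha$ and
$$\beta_i=\frac{\alpha-\alpha'}2+\frac{\alpha+\alpha'}\omega,\qquad \beta_j=\frac{\alpha-\alpha'}2-\frac{\alpha+\alpha'}\omega.$$
By (8), $\beta_j\ge0$. Since $\beta_i+\beta_j=\alpha-\alpha'$, both numbers lie in $[0,a]$. Use $\theta_i=-\omega\beta_i$, $\theta_j=-\omega\beta_j$ and $Q=\alpha-\alpha'$. Give the small batteries offset zero. Being empty, they optimally draw zero whenever $\pi\ge0$.

If $f=0$, then (8) shows that $u_i=\beta_i$, $u_j=\beta_j$ and $\pi=0$ satisfy (9). Both batteries stay full.

If $f=1$, take $u_i=\alpha$, $u_j=-\alpha'$ and
$$\pi=\omega\beta_i-2\alpha=\omega\beta_j+2\alpha'\ge0.$$
These draws are feasible for $\ell$ periods by pure charging and pure discharging, so $\psi(u)=u^2$ at both. Each minimizes $u^2+(\theta+\pi)u$ over $\mathbb R$. Since $\psi(u)\ge u^2$ everywhere, (9) holds. The final deficits are $y-\eta\alpha\ell=0$ and $\alpha'\ell=y'$.

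Finally, $\alpha-\beta_i=\alpha'+\beta_j=\tau(\alpha+\alpha')$, which gives (13). ∎

**Lemma 6.** *The program can be continued to period $T$ with loads independent of $(X,Y)$, so that:*

1. $\|x^*(t)-\bar x\|=O(a)$ *for all $t$, and* $\Phi_T\le P$.
2. *The sequence $x_1^*(t)$ depends on $(X,Y)$ only through $f$. The two resulting values of $\sum_tp_1^{mg*}(t)$ differ by $\Delta=\Omega(aT)$.*

*Proof.* *Hand-over.* For one period, give the small batteries offset $\Gamma$, and set
$$\theta_1=0,\qquad \theta_2=-4a/(1-\eta)^2,\qquad Q=a-(H+1)\epsilon.$$
Condition (9) holds with $\pi=2f\epsilon$, $u_1=-f\epsilon$, $u_2=a$, and every small battery drawing $\underline u$. Indeed, the small draws sum to $-(H+1-f)\epsilon$. Afterwards the small batteries are empty, battery 2 is full, and battery 1 has deficit $f\epsilon$.

*Amplification.* For $j=0,\dots,j_*-1$, apply Lemma 5 with
$$y=\epsilon g^j,\qquad y'=gy,\qquad \ell=\lceil Lg^{(j-j_*)/2}\rceil.$$
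The rate of this transfer satisfies $\alpha\le ag^{(j-j_*)/2}$, so the rates sum to $O(a)$. The transfers take at most $j_*+L/(\sqrt g-1)\le T/4$ periods, because $\delta_0$ is small and $T$ is large. Since $j_*$ is even, battery 1 ends with deficit $fZ$.

*Cycling.* Perform $\nu=\lfloor T/(8L)\rfloor$ cycles. Each consists of a transfer with $(y,y')=(Z,Z/g)$ followed by one with $(y,y')=(Z/g,Z)$, both of duration $L$. The cycles take at most $T/4$ periods. Increase the duration of the last transfer so that it ends at period $T$.

The bound on $\|x^*(t)-\bar x\|$ follows from Lemma 2. By (10), the movement within the program is $O(a/T)$. By Lemma 5, the remaining movement is $O(a+\nu a)$. Since $\nu\ge1$ and $\nu a\le aT/L\le\delta P/\delta_0$, we obtain $\Phi_T\le P$ for small $\delta$.

During the program, $x_1^*$ is a constant independent of the inputs. Afterwards it depends only on $f$. Since $p_1^{mg*}=-2+\theta_1+u_1$, it remains to compare the total draws of battery 1. By (13), the hand-over and the amplification contribute $O(Z)$ to their difference. Each cycle contributes
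$$\tau\Big(\frac Z\eta+\frac Zg\Big)-\tau\Big(\frac Z{g\eta}+Z\Big)=\tau Z\Big(\frac1\eta-1\Big)\Big(1-\frac1g\Big)>0.$$
We have $\nu\ge\lfloor1/(16\delta_0)\rfloor$, so the cycles dominate when $\delta_0$ is small. Hence $\Delta=\Omega(\nu Z)$, and $\nu Z\ge\eta aT/16$. ∎

Although the regrets are signed, a small loss reveals the hidden bit.

**Lemma 7.** *Prosumer 1 can compute from its own actions a bit that equals $f$ whenever $\mathcal L_T<\Delta/20$. It can also compute a bit that equals $f$ whenever $\sum_t\|x(t)-x^*(t)\|<\Delta/2$.*

*Proof.* For the second assertion, compare $\sum_tp_1^{mg}(t)$ with the two values in Lemma 6 and choose the nearer one.

For the first, write $J_i=J_{i,t}$ and define
$$\nabla_i=\nabla_{x_i}J_i(\bar x),\qquad e_i=\sum_t\big(x_i(t)-x_i^*(t)\big),\qquad \Lambda_i=\langle\nabla_i,e_i\rangle.$$
Fix a period, and let $\xi$ and $\xi^*$ be the deviations of $p_i^{mg}$ and $p_i^{mg*}$ from $\bar p_i^{mg}$. Both $x^*$ and $\bar x$ have $\sigma=1$, so $J_i(x_i,x_{-i}^*)=J_i(x_i,\bar x_{-i})-p_i^{mg}\xi^*$. Expanding around $\bar x_i$ and dropping nonnegative squares gives
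$$J_i(x_i,x_{-i}^*)-J_i(x^*)\ge\langle\nabla_i,x_i-x_i^*\rangle+\xi^2-\xi\xi^*-\tfrac12(p_i^{c*})^2-\tfrac12(p_i^{d*})^2.$$
Since $\xi^2-\xi\xi^*\ge-(\xi^*)^2/4$, summation and Lemma 6 yield
$$\sum_i[\Lambda_i]_+\le\sum_i[R_i(T)]_++\tfrac12\sum_t\|x^*(t)-\bar x\|^2\le\sum_i[R_i(T)]_++O(a^2T).\tag{14}$$

Let $\bar\mu_i=0$ for active $i$ and $\bar\mu_i=h+2\le5$ for passive $i$. Then $\nabla_i=\mathrm{col}(6,0,0,\bar\mu_i-1,\{1+\bar p_{i,j}^{tr}/2\}_j)$. Passive prosumers have no battery, so
$$\Lambda_i=\bar\mu_iG_ie_i-e_i^{mg}+(6-\bar\mu_i)e_i^g+\sum_{j\in\mathcal N_i}\big(1+\tfrac12\bar p_{i,j}^{tr}-\bar\mu_i\big)e_{i,j}^{tr}.$$
Here $G_ie_i$ is the cumulative imbalance of $i$. Also $\sum_ie_i^{mg}=\sum_t\sigma(t)-T$, and $e_i^g\ge0$ by (1).

An edge between passive prosumers contributes $-(h+1)(e_{i,j}^{tr}+e_{j,i}^{tr})$ to $\sum_i\Lambda_i$. An edge between an active $i$ and a passive $j$ contributes
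$$\tfrac12(e_{i,j}^{tr}+e_{j,i}^{tr})-(h+1)e_{j,i}^{tr},$$
where $e_{j,i}^{tr}\le0$ by (1). Comparing with the definition of $V(T)$ gives $\sum_i\Lambda_i\ge-5V(T)$. Together with (14), this implies
$$|\Lambda_1|\le5\mathcal L_T+O(a^2T)\le5\mathcal L_T+\Delta/4,$$
because $a\le\delta$ is small.

The quantity $\sum_t\langle\nabla_1,x_1^*(t)\rangle$ has two publicly known values, one for each $f$. They differ by $\Delta$, since generation and trades are constant and the storage entries of $\nabla_1$ vanish. Prosumer 1 chooses the value nearer to $\sum_t\langle\nabla_1,x_1(t)\rangle$. If $\mathcal L_T<\Delta/20$, then $|\Lambda_1|<\Delta/2$ and the choice is correct. ∎

It remains to show that $f$ is hard to learn. We use the following special case of [13, Theorem 5.1]. It applies because the inner product modulo 2 on $b$ bits has discrepancy at most $2^{-b/2}$.

**Lifting theorem [13].** *There is an absolute constant $C_0$ with the following property. Let $|I|\ge2$ and $b\ge C_0\log|I|$. Consider a public-coin protocol on inputs $X,Y\in(\{0,1\}^b)^I$ with $r$ rounds and $S\le2b|I|$ bits of communication. There is a randomized algorithm that queries at most $C_0(S/b+1)$ bits of $\zeta\in\{0,1\}^I$, in $r$ parallel rounds, and outputs a transcript. For every $\zeta$, its output is within total variation distance $2^{-\Omega(b)}$ of the protocol's transcript on a uniformly random pair $(X,Y)$ with coordinatewise inner products $\zeta$.*

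**Lemma 8.** *There is an absolute constant $c_0>0$ such that, for large $N$, no public-coin protocol with at most $K/20$ rounds and $c_0b|I|$ bits announces $f(X,Y)$ with probability at least $0.9$ on every input.*

*Proof.* Suppose that such a protocol exists. By (11) and (12), the lifting theorem applies. For small $c_0$ and large $N$, it gives an algorithm with at most $K/20$ rounds and $|I|/1000$ bit queries that finds $f$ with probability at least $0.8$ for every $\zeta$.

Draw $F_1,\dots,F_K$ as independent uniform permutations of $\{0,1\}^d$. The matrix $M$ has full rank, so we may then draw each block $\zeta_{j,v}$ independently and uniformly among the solutions of $M\zeta_{j,v}=F_j(v)$.

Any $d/2$ or fewer coordinate vectors, together with the rows of $M$, are linearly independent. Hence any $d/2$ or fewer bits of a block are uniform and independent of $F_j(v)$. We can thus answer bit queries with fresh coins until a round brings the number of queries in a block above $d/2$. In that round, we query the *entry* $F_j(v)$ and sample the rest of the block conditionally. This simulation has the same number of rounds and queries at most $(2/d)|I|/1000=nK/125$ entries.

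Whenever a round would bring the number of queried entries of some $F_j$ above $n/5$, query all of $F_j$ in that round. The total is now at most $nK/25$.

Fix the algorithm's coins, and call $F_j(v_{j-1})$, $1\le j\le K$, the *path entries*. Conditioned on the answers after any round, the permutations are independent and uniform among those consistent with the answers.

Suppose that the first unknown path entry belongs to $F_j$. Then $v_j$ is uniform on at least $4n/5$ values. Each later pointer is the image of $v_j$ under an independent permutation. Therefore
$$\Pr(v_{j'}=v\mid\text{answers})\le\frac5{4n}\qquad\text{for all }j'\ge j\text{ and all }v.\tag{15}$$
A round with $q$ new queries thus reveals at most $1+5q/(4n)$ new path entries in conditional expectation. Over the whole run, the expected number of revealed path entries is at most
$$\frac K{20}+\frac5{4n}\cdot\frac{nK}{25}=\frac K{10}.$$

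All $K$ path entries are therefore revealed with probability at most $1/10$. If one remains unknown, then by (15) each value of $f$ has conditional probability at most $5/8$. The success probability is at most $1/10+5/8<0.8$, a contradiction. ∎

*Proof of Theorem 2.* Assertions 1) and 2) follow from Section IV and Lemmas 2, 4 and 6.

For 3), suppose that a $B$-bit algorithm with $B\le cN$ has $\mathbb E\,\mathcal L_T\le\Delta/200$ for every $(X,Y)$. By Markov's inequality and Lemma 7, prosumer 1 finds $f$ with probability at least $0.9$. We turn the algorithm into a two-party protocol.

Alice knows $X$ and hence all loads on her side, which contains $i_0$. Bob knows $Y$ and all loads on his side, which contains $i_D$. The loads of the inner trunk nodes are public, and the algorithm's randomness is taken from the public coins.

Divide time into phases of $D-1$ periods. At the end of each phase, Alice sends Bob the messages that $i_0$ sent to $i_1$ during the phase. Bob sends Alice those that $i_D$ sent to $i_{D-1}$. Both can then reconstruct the history of all inner trunk nodes up to that time.

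A message sent by $i_D$ in period $t$ cannot affect a message sent by $i_1$ before period $t+D-1$. So Alice can simulate her side throughout the next phase without further information, and so can Bob. At the end, Alice announces the bit of prosumer 1.

By (12), the number of rounds is at most
$$2\lceil T/(D-1)\rceil+1\le7T/D\le K/20.$$
The protocol uses at most $2BT+1$ bits. Since $b|I|\ge TN/(128C_1)$, this is at most $c_0b|I|$ when $c$ is small and $N$ is large. This contradicts Lemma 8.

Hence some load sequence in the family has
$$\mathbb E\,\mathcal L_T>\frac\Delta{200}=\Omega(aT)=\Omega\big(\delta\sqrt{EPT}\big).$$
Decreasing $c$ gives 3). The same argument with the second bit of Lemma 7 gives the bound on the tracking error. ∎
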